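# A Parity Dichotomy for the Nucleolus of Non-Simple $b$-Matching Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matching games in which every vertex has the same capacity $b$ and edges may be used repeatedly. Known algorithms compute the nucleolus in polynomial time when $b=1$ or $b$ is even. We show that every other value of $b$ is hard. For each odd $b\ge3$ and each $\gamma>0$, it is NP-hard to approximate a given player's nucleolus payoff within a factor of $n^{1-\gamma}$, where $n$ is the number of players. This holds even for unweighted, connected, planar graphs of maximum degree 3. On the same graphs, recognizing the nucleolus and testing membership in the least core are coNP-hard. The hard instances have empty cores.

## 1 Introduction

Suppose that each firm in a market can handle $b$ contracts, and that two partner firms may sign as many contracts with each other as their capacities allow. We ask how the difficulty of sharing the revenue fairly depends on $b$.

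Let $G=(N,E)$ be a graph with $n$ vertices and weights $w:E\to\mathbb Q_+$, and let $b$ be a positive integer. A *non-simple $b$-matching* assigns a multiplicity $M(e)\in\mathbb Z_+$ to each edge so that the multiplicities at every vertex sum to at most $b$. The *non-simple $b$-matching game* has player set $N$. The value $\nu_b(S)$ of a coalition $S$ is the maximum of $\sum_e w(e)M(e)$ over non-simple $b$-matchings of $G[S]$. The game is *unweighted* if $w\equiv1$. In the *simple* game, multiplicities are at most 1.

An *imputation* is a vector $x\in\mathbb R^N_+$ with $x(N)=\nu_b(N)$. The *excess* of $S$ is $e(S,x)=x(S)-\nu_b(S)$, and the *core* consists of the imputations with no negative excess. Let $\theta(x)$ list the excesses of all coalitions $\varnothing\ne S\subsetneq N$ in non-decreasing order. The *least core* is the set of imputations maximizing the first entry of $\theta(x)$, and this maximum is the *least core value*. The *nucleolus* $\eta$ is the unique imputation that maximizes $\theta(x)$ lexicographically [17].

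Könemann, Toth, and Zhou [13] proved that the nucleolus is hard for simple games with $b=3$, on bipartite graphs of maximum degree 7. They also proved that it is easy for non-simple games with $b=2$ on bipartite graphs. Along the way, they observed that the odd-set constraints of the $b$-matching polytope disappear when $b=2$. These constraints return when $b=3$. What is the complexity of the non-simple game for $b=3$, and for odd $b$ in general?

There are good reasons to expect an algorithm. The case $b=1$ has the same odd-set constraints and is tractable [11]. The reduction of [13] is based on cubic subgraphs, which play no special role once a single edge can saturate both its ends. The core is described by the edge inequalities $x(u)+x(v)\ge b\,w(uv)$. Finally, if $\nu_f$ denotes the fractional matching game, rounding a half-integral optimum along its odd cycles, as in [20], gives
$$\Big(1-\frac1{3b}\Big)\,b\,\nu_f(S)\ \le\ \nu_b(S)\ \le\ b\,\nu_f(S).$$
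So $\nu_b/b$ converges to a game whose nucleolus is tractable [5].

Our main result, proved in Section 2, shows that no such algorithm exists unless P = NP.

**Theorem 1.1.** *Fix an odd $b\ge3$ and $0<\gamma<1$. Consider the unweighted non-simple $b$-matching game on a connected planar graph of maximum degree 3. Given the graph, a player $s$, and an imputation $x^*$ with $x^*(s)=b/4$, it is NP-hard to distinguish between the following cases:*

1. *$x^*$ is the nucleolus;*
2. *$x^*$ is not in the least core, and $\eta(s)\le\frac b4\,n^{\gamma-1}$.*

*The reduction remains polynomial if $b$ is part of the input and is written in unary.*

**Corollary 1.2.** *For these games, recognizing the nucleolus and testing membership in the least core are coNP-hard. For every fixed $\gamma>0$, it is NP-hard to approximate a given player's nucleolus payoff within a factor of $n^{1-\gamma}$, or within an additive error of $(\frac18-\gamma)b$.*

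In Section 3 we derive the tractable cases from known algorithms. This completes the classification by capacity, and shows that the degree bound in Theorem 1.1 cannot be lowered unless P = NP.

**Theorem 1.3.** *Fix $b\ge1$. The nucleolus of the weighted non-simple $b$-matching game can be computed in polynomial time if $b=1$ or $b$ is even. For every other $b$, computing it is NP-hard. For every $b$, it can be computed in polynomial time on bipartite graphs and on graphs of maximum degree at most 2.*

### 1.1 Related Work

For $b=1$, the nucleolus was computed by Solymosi and Raghavan on bipartite graphs [19], by Kern and Paulusma on unweighted graphs [9], and by Könemann, Pashkovich, and Toth in general [11]. Chen, Lu, and Zhang treated fractional matching games [5]. The survey [3] covers further results.

Hardness results have mostly concerned simple games. Biró, Kern, Paulusma, and Wojuteczky proved that core membership is coNP-complete for $b=3$ [4], and [13] builds on their gadget. More recently, Ebert and Ellerbrock related the case of capacities at most 2 to the Shortest Non-Zero Cycle problem [7]. Aziz and Csáji proved that the nucleon, a multiplicative analogue of the nucleolus, is hard for capacities at most 3 [1].

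For non-simple games, Xiao, Lu, and Fang studied approximate cores on general graphs [20]. Bateni et al. computed the nucleolus on bipartite graphs in which one side has unit capacities [2]. The closest hardness result is due to Gangam, Taherijam, and Vazirani [8], who showed that core membership is coNP-complete on bipartite graphs. They encode a knapsack instance in the weights and in unequal capacities. With equal capacities, core membership is easy, and we know of no earlier hardness result for the nucleolus.

From [13] we take the plan of proposing a candidate allocation and testing it against the first rounds of the Kopelowitz Scheme. Our use of odd cycles of two different lengths is guided by the description of the least core in [9]. The averaging argument in Lemma 2.2 is a form of Kohlberg's balancedness criterion [10]. Solutions of and/or graphs are a classical source of NP-hardness [16].

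### 1.2 One Round of the Kopelowitz Scheme

The Kopelowitz Scheme [14] repeatedly maximizes the smallest excess among the coalitions whose payoff is not yet determined. We only need the following standard consequence of the definition of $\eta$.

**Lemma 1.4.** *Let $x$ be an imputation, and let $\mathcal F$ be a family of non-empty proper coalitions such that $x(S)=\eta(S)$ for all $S\notin\mathcal F$. If $e(S,x)\ge\lambda$ for all $S\in\mathcal F$, then $e(S,\eta)\ge\lambda$ for all $S\in\mathcal F$.*

*Proof.* The entries of $\theta(x)$ below $\lambda$ come from coalitions outside $\mathcal F$, so they all occur in $\theta(\eta)$. Any additional entry below $\lambda$ would make $\theta(\eta)$ lexicographically smaller than $\theta(x)$. ∎

## 2 Hardness

Throughout this section, $b\ge3$ is odd, $w\equiv1$, and $\nu=\nu_b$.

An *and/or graph* is a simple acyclic digraph $H$ with a root $\rho$ from which every node is reachable. It has three kinds of nodes:

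- *forks*, with in-degree at most 2 and out-degree 2;
- *selectors*, with in-degree 1 and out-degree between 1 and 3;
- *terminals*, with in-degree at most 3 and out-degree 0.

The root is a fork. A *solution tree* is an arborescence in $H$ rooted at $\rho$ that contains both outgoing arcs of each of its forks and exactly one outgoing arc of each of its selectors. In particular, it enters no node twice.

**Problem (Planar Solution Tree).** Decide whether a given planar and/or graph has a solution tree.

**Theorem 2.1.** *Planar Solution Tree is NP-hard.*

We prove this in Section 2.2. First we use it to prove Theorem 1.1.

### 2.1 The Reduction

We build a game in which the least core determines the payoffs on a collection of triangles and pentagons. The next round of the scheme determines the payoffs on a collection of long paths. Only one parameter then remains, and it reveals whether a solution tree exists.

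Let $H$ be a planar and/or graph. Subdivide each arc leaving a selector by a new node, called a *relay*. Let $H'$ be the result and let $h\ge3$ be its number of nodes. Fix an integer $K\ge3$, and put
$$\delta=\frac1{2K},\qquad L=2bK,\qquad\text{so that } L\delta=b.$$
Take $b$ disjoint copies of $H'$, and let $m\geq1$ be their total number of terminals. Construct $G=(N,E)$ as follows.

1. Replace each terminal by a *triangle*. Its three vertices are its *ports*.
2. Replace each other node by a *path gadget* $u_1v_1u_2v_2\cdots u_{L-1}v_{L-1}$. Its *sign* is $\zeta=+1$ for forks and relays, and $\zeta=-1$ for selectors. Its ports are $u_{(b+\zeta)K+j}$ for $j=1,2,3,4$.
3. Add $2m$ five-cycles, called *pentagons*.
4. Add a cycle of length $2(b+2m)$, called the *hub*. Every second vertex of the hub is a port.
5. Add edges called *links*, at most one at each vertex. Each arc in a copy of $H'$ becomes a link between a port of its tail and a port of its head. Each copy of $\rho$ has one port joined to a hub port by an *entry link*. Each pentagon has one vertex joined to a hub port.

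Embed $H'$ with $\rho$ on the outer face, and assign the ports of each gadget in the cyclic order of the arcs. Then $G$ is connected and planar, and has maximum degree 3.

Let $U$ consist of all vertices $u_i$ and all hub ports. Let $V$ consist of all vertices $v_i$ and the other hub vertices. No link meets $V$. The special player $s$ is any hub vertex in $V$.

An odd cycle on $\ell$ vertices has value $(b\ell-1)/2$: take each edge $(b-1)/2$ times and add a maximum matching. Every edge outside the triangles and pentagons meets $U$. Hence
$$\nu(S)\le b\,|S\cap U|+\sum_C\nu(S\cap C),\tag{1}$$
where $C$ ranges over the triangles and pentagons. Equality holds for $S=N$, because $U$ can be perfectly matched to $V$.

Call $x\in\mathbb R^N_+$ *normal* if

- $x=(b-1)/2$ on triangle vertices and $x=b/2$ on pentagon vertices;
- $x(u_i)+x(v_i)=b$ for every pair $u_i,v_i$ of every path gadget;
- $x(u)+x(v)=b$ for every hub edge $uv$.

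A normal vector pays each triangle 1 less than its value, and each pentagon $\frac12$ more than its value. There are $m$ triangles and $2m$ pentagons, so normal vectors are imputations.

**Lemma 2.2.** *The least core value is $-m$, and every member of the least core is normal.*

*Proof.* Let $y$ be the normal vector equal to $b$ on $U$ and 0 on $V$. Under $y$, a subset of a triangle has excess $-1$ if it has at least two vertices, and non-negative excess otherwise. Subsets of pentagons have non-negative excess. By (1), $e(S,y)\ge-m$ for all $S$.

Form a random coalition $S$ by making the following choices independently.

- Include each pair $\{u_i,v_i\}$ with probability $\frac34$.
- Pick one of the two perfect matchings of the hub. Include the ends of each of its edges with probability $\frac34$.
- From each triangle, include a uniformly random one of its four subsets of size at least 2.
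- From each pentagon, include each four-element subset with probability $\frac3{16}$, and nothing with probability $\frac1{16}$.

Every player belongs to $S$ with probability $\frac34$, and $S$ is always non-empty and proper. Under $y$, the chosen triangle subsets have excess $-1$ and all other chosen sets have excess 0. Superadditivity gives $e(S,y)\le-m$, so $e(S,y)=-m$ for every outcome.

For any imputation $x$, we have $\mathbb E\,x(S)=\frac34\nu(N)=\mathbb E\,y(S)$. Thus $\mathbb E\,e(S,x)=-m$, and the least core value is $-m$. If $x$ is in the least core, every outcome must have excess exactly $-m$, so $x(S)=y(S)$.

Now compare outcomes that differ in a single choice. This shows that $x$ and $y$ have equal sums on each pair $\{u_i,v_i\}$, each hub edge, each triangle vertex, and each four-element subset of a pentagon. Therefore $x$ is normal. ∎

For $p\in[0,b]$, let $x^p$ be the normal vector with $x^p(u_i)=i\delta$ on every path gadget and $x^p=p$ on the hub ports. Then $x^p(s)=b-p$. The ends of any edge inside a path gadget or the hub receive at least $b$ in total. The $j$-th port of a path gadget receives
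$$\frac{b+\zeta}2+j\delta.\tag{2}$$

#### 2.1.1 Bounding the Excesses

Fix $p\in[0,b]$ and a coalition $S$. A *segment* is a component of the subgraph that $S$ induces in one path gadget or in the hub. It is *open* if it has more vertices in $U$ than in $V$, and *closed* otherwise. An open segment $I$ is a path with both ends in $U$, so $I-u$ has a perfect matching for every $u\in I\cap U$.

A *piece* is a segment, or the possibly empty intersection of $S$ with a triangle or pentagon. Given a $b$-matching $M$ of $G[S]$, let $M(I)$ be the total multiplicity inside a piece $I$. Let $D(I)$ be the total multiplicity of the links at $I$.

**Lemma 2.3.** *Some maximum $b$-matching $M$ of $G[S]$ has the following properties. On closed segments, $M(I)=b|I\cap U|$ and $D(I)=0$. On open segments, $M(I)=b|I\cap V|$ and $D(I)\le b$.*

*Proof.* Among the maximum $b$-matchings, choose $M$ with the least total multiplicity on links. Suppose that its restriction to a segment $I$ is not a maximum $b$-matching of the bipartite graph $G[I]$. Augment by one unit along an alternating path in $I$. The end of this path in $V$ has no link and stays within capacity. If the end in $U$ exceeds its capacity, remove one unit from its link. This either enlarges $M$ or keeps its size and reduces its use of links, a contradiction.

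Hence $M(I)=b\min(|I\cap U|,|I\cap V|)$. The claims about $D(I)$ follow from $M(I)+D(I)\le b|I\cap U|$. ∎

Fix such an $M$, and call a link *odd* if its multiplicity is odd. Give each piece the initial charge
$$x^p(I)-M(I)-\tfrac12D(I),$$
and add 1 to the charge of each of the $m$ triangle pieces. The charges sum to $e(S,x^p)+m$.

Next, move $\frac12$ unit of charge along every odd link, except the pentagon links. The charge moves from tail to head, where the tail of an entry link is the hub. There is one exception: on a link from a selector to a relay, the charge moves from the relay to the selector. Thus forks and relays have two links on which they can send, while selectors and terminals only receive.

Let $\operatorname{rec}(I)$ and $\operatorname{sent}(I)$ count the odd links on which $I$ receives and sends. Let $\operatorname{ch}(I)$ be its final charge. Then
$$e(S,x^p)+m=\sum_I\operatorname{ch}(I).\tag{3}$$
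Define
$$\sigma(I)=\begin{cases}b-D(I)+\zeta+\operatorname{rec}(I)-\operatorname{sent}(I),&I\text{ a segment of a path gadget with }D(I)>0,\\ \operatorname{rec}(I)-(D(I)\bmod 2),&I\text{ a triangle piece.}\end{cases}$$

**Lemma 2.4.** *Wherever it is defined, $\sigma(I)$ is a non-negative integer. The final charges satisfy the following.*

1. *Pentagon pieces have $\operatorname{ch}(I)\ge0$. Triangle pieces have $\operatorname{ch}(I)\ge\sigma(I)/2$.*
2. *Closed segments of path gadgets have $\operatorname{ch}(I)\ge0$. Those whose first vertex is in $V$ have $\operatorname{ch}(I)\ge\delta$.*
3. *Open segments of path gadgets have $\operatorname{ch}(I)\ge\delta$. If $D(I)>0$, then $\operatorname{ch}(I)\ge\delta+\sigma(I)/2$.*
4. *A hub segment has charge $0$ if $|I\cap U|=|I\cap V|$, charge $b-p$ if $|I\cap U|<|I\cap V|$, and charge $p-\frac12D(I)-\frac12\operatorname{sent}(I)$ if it is open.*

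*Proof.* For a fork or relay, $\sigma(I)<0$ would require $D(I)=b$, $\operatorname{rec}(I)=0$ and $\operatorname{sent}(I)=2$. For a selector, it would require $D(I)=b$ and $\operatorname{rec}(I)=0$. In both cases $I$ has an even number of odd links, so $D(I)$ is even. This is impossible because $b$ is odd. For a triangle, an odd $D(I)$ implies $\operatorname{rec}(I)\ge1$. So $\sigma\ge0$.

(1) Every piece satisfies $M(I)+\frac12D(I)\le\frac12b|I|$. This settles pentagons. It also shows that a triangle piece with at most two vertices has non-negative initial charge. For a whole triangle, parity gives
$$2M(I)+D(I)\le3b-1+(D(I)\bmod2),$$
so the initial charge is at least $-\frac12(D(I)\bmod2)$. In either case the piece then receives $\frac12\operatorname{rec}(I)$.

(2) The charge is $x^p(I)-b|I\cap U|$. If $I$ starts in $U$, it is a union of pairs $\{u_i,v_i\}$ and has charge 0. Otherwise it is a union of pairs $\{v_i,u_{i+1}\}$, each paid $b+\delta$, and possibly one last vertex of $V$, paid at least $\delta$.

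(3) For each $u\in I\cap U$, the perfect matching of $I-u$ gives
$$x^p(I)-M(I)\ge x^p(u)\ge\delta.$$
This suffices when $D(I)=0$. When $D(I)>0$, take $u$ to be a port and use (2) from the definition of $x^p$. The initial charge is at least $\delta+\frac12(b+\zeta-D(I))$, as required.

(4) This follows from Lemma 2.3, since the ends of each hub edge receive exactly $b$ in total. ∎

**Lemma 2.5.** *Suppose that some copy of $H'$ has an odd entry link, and that $\sigma$ vanishes on all pieces of this copy on which it is defined. Then $H$ has a solution tree.*

*Proof.* We examine the three kinds of nodes.

*Terminals.* The equation $\sigma=0$ implies that a terminal has at most one odd link.

*Forks.* Suppose that an odd link enters a fork at the segment $I$. Then
$$0=\sigma(I)\ge1+\operatorname{rec}(I)-\operatorname{sent}(I),$$
so $\operatorname{rec}(I)=1$ and $\operatorname{sent}(I)=2$. Thus both outgoing links are at $I$ and are odd. Three odd multiplicities at $I$ sum to at most $b$, so each is at most $b-2$. Only one segment can contain the two outgoing ports, so no second odd link enters this fork.

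*Selectors.* Suppose that a link of odd multiplicity at most $b-2$ enters a selector at the segment $I$. From
$$0=\sigma(I)=(b-D(I))+(\operatorname{rec}(I)-1)$$
we obtain $D(I)=b$ and $\operatorname{rec}(I)=1$. Hence some link from $I$ to a relay has positive even multiplicity. Let $I'$ be the segment at its other end. Then $\operatorname{rec}(I')=0$ and $\operatorname{sent}(I')\le1$, so $\sigma(I')=0$ forces the outgoing link of the relay to be at $I'$ and odd. Its multiplicity is at most $b-2$.

Start at $\rho$. Follow both outgoing arcs at each fork, and follow the arc just found at each selector. Every arc of $H$ that we follow ends in a link of odd multiplicity at most $b-2$, so the process continues until it reaches terminals. Forks and terminals have at most one odd incoming link, and selectors have in-degree 1. Hence no node is entered twice, and we obtain a solution tree. ∎

Let $a(S)$ be the number of open hub segments. Let $c(S)$ be the number of hub segments with more vertices in $V$ than in $U$. Say that $S$ *splits a pair* if it contains exactly one of $u_i,v_i$ for some $i$ in some path gadget.

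**Lemma 2.6.** *The inequality*
$$e(S,x^p)+m\ \ge\ a(S)\,(p-b+b\kappa)+c(S)\,(b-p)$$
*always holds with $\kappa=\delta$. It holds with $\kappa=\frac12$ if $H$ has no solution tree. Moreover, if $a(S)=c(S)=0$ and $S$ splits a pair, then $e(S,x^p)+m\ge\delta$.*

*Proof.* By Lemma 2.4, only open hub segments can have negative charge. A copy of $H'$ with an odd entry link contains an open segment, so its total charge is at least $\delta$. If $H$ has no solution tree, its total charge is at least $\frac12$ by Lemma 2.5.

Credit the charge of each such copy to the hub segment at its entry link. An open hub segment $I$ has $\operatorname{sent}(I)\le D(I)\le b$. It therefore accounts for at least
$$p-\tfrac12D(I)-\left(\tfrac12-\kappa\right)\operatorname{sent}(I)\ \ge\ p-b+b\kappa.$$
The inequality now follows from (3).

If $S$ splits a pair, then some segment of a path gadget is open or starts in $V$. Its charge is at least $\delta$. When $a(S)=0$, no charge is negative, which proves the last claim. ∎

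#### 2.1.2 Locating the Nucleolus

Let $B$ be the set of all triangle vertices. By Lemma 2.2, $\eta$ is normal, so $e(B,\eta)=-m$. Superadditivity gives
$$e(B\cup Q,\eta)+m\le e(Q,\eta)\qquad\text{for all }Q\subseteq N\setminus B.\tag{4}$$

**Lemma 2.7.** *The nucleolus equals $x^p$ for some $p\in[0,b]$.*

*Proof.* Let $\mathcal F$ consist of the coalitions that split a pair or have $a(S)+c(S)\ge1$. Any other coalition receives the same payoff from all normal vectors. By Lemma 2.6 with $p=b-\delta$ and $\kappa=\delta$, every $S\in\mathcal F$ has $e(S,x^{b-\delta})\ge\delta-m$. Lemma 1.4 gives $e(S,\eta)\ge\delta-m$ for all $S\in\mathcal F$.

Fix a path gadget. Apply (4) with $Q=\{u_1\}$, with $Q=\{v_i,u_{i+1}\}$ for $1\le i\le L-2$, and with $Q=\{v_{L-1}\}$. In each case $B\cup Q$ splits a pair, so
$$\eta(u_1)\ge\delta,\qquad \eta(u_{i+1})-\eta(u_i)\ge\delta,\qquad b-\eta(u_{L-1})\ge\delta.$$
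The left sides of these $L$ inequalities sum to $b=L\delta$. All of them are therefore tight, and $\eta(u_i)=i\delta$. Normality also makes $\eta$ constant on the hub ports. ∎

Put $x^*=x^{3b/4}$.

**Lemma 2.8.** *If $H$ has no solution tree, then $\eta=x^*$.*

*Proof.* Write $\eta=x^p$, and let $\mathcal F$ consist of the coalitions with $a(S)+c(S)\ge1$. The payoff of any other coalition does not depend on $p$. By Lemma 2.6 with $\kappa=\frac12$, every $S\in\mathcal F$ has $e(S,x^*)\ge\frac b4-m$. By Lemma 1.4, the same bound holds for $\eta$.

Taking $Q=\{s\}$ in (4) gives $b-p\ge\frac b4$. Taking $Q$ to be the two ends of a pentagon link gives $p+\frac b2-b\ge\frac b4$. Hence $p=\frac{3b}4$. ∎

**Lemma 2.9.** *If $H$ has a solution tree, then there is a non-empty proper coalition $S$ such that*
$$e(S,x^p)+m\le p-b+4bh\delta\qquad\text{for all }p\in[0,b].$$

*Proof.* Let $T$ be a solution tree, including its relays. The coalition $S$ consists of $B$, the hub without $s$, and one segment for each non-terminal node of $T$ in each copy. This segment runs from the first port of the gadget to the fourth.

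Give each entry link multiplicity 1, and proceed down each copy of $T$ as follows.

- A fork entered with multiplicity $k$ puts $1$ and $b-1-k$ on its outgoing links.
- A selector entered with multiplicity $k$ puts $b-k$ on its chosen link. The relay then puts $k$ on its outgoing link.

By induction, every fork, selector, and terminal of $T$ is entered with an odd multiplicity between 1 and $b-2$. Every segment $I$, including the hub segment, has $D(I)=b$.

Inside a segment $I$, for each port $u$ whose link has multiplicity $k$, take $k$ copies of the perfect matching of $I-u$. This saturates every vertex of $I$. In a triangle entered with multiplicity $k$, put $(b-k)/2$ on the two edges at the linked vertex and $(b+k)/2$ on the third edge. In every other triangle, take a $b$-matching of size $(3b-1)/2$.

Compute the charges for this $b$-matching. Their sum is an upper bound on $e(S,x^p)+m$. Every triangle has final charge 0. Every segment of a path gadget has initial charge $\zeta/2+4\delta$ and satisfies $\operatorname{sent}-\operatorname{rec}=\zeta$, so its final charge is $4\delta$. There are at most $bh$ such segments. The hub segment has final charge $p-\frac b2-\frac b2$. ∎

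*Proof of Theorem 1.1.* Take $j=\lceil5/\gamma\rceil$ and $K=(bh)^j$. Since $m\le bh$,
$$n\le4b^2hK+2b+14m\le(bh)^{j+3}.$$
So $G$ and $x^*$ can be constructed in time polynomial in $b$ and $h$.

If $H$ has no solution tree, then case 1 holds by Lemma 2.8.

Suppose that $H$ has a solution tree, and let $S$ be given by Lemma 2.9. As $4bh\delta=2bh/K<b/4$, we have $e(S,x^*)<-m$. So $x^*$ is not in the least core. The nucleolus $\eta=x^p$ does lie in the least core, which gives
$$\eta(s)=b-p\le\frac b4\cdot\frac{8h}K\le\frac b4\,(bh)^{2-j}\le\frac b4\,n^{\gamma-1}.$$
The last step uses $\gamma(j+3)\ge5$ and the bound on $n$. Thus case 2 holds, and Theorem 2.1 completes the proof. ∎

*Proof of Corollary 1.2.* Case 1 corresponds to the no-instances of an NP-hard problem, which gives both coNP-hardness claims. Apply Theorem 1.1 with $\gamma/2$ in place of $\gamma$. Either stated approximation of $\eta(s)$ then separates the two cases once $n$ is sufficiently large. ∎

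### 2.2 Planar Solution Tree

We reduce from the following problem, which Dyer and Frieze proved to be NP-complete [6].

**Problem (Planar 3-Dimensional Matching).** We are given disjoint sets $X,Y,Z$ of size $q$ and a set of triples in $X\times Y\times Z$. Each element lies in two or three triples, and the incidence graph of elements and triples is planar. Decide whether there are $q$ pairwise disjoint triples.

We may assume that $q\ge2$.

#### 2.2.1 Step I

Fix a plane drawing of the incidence graph. Make the elements of $X$ selectors, the triples forks, and the elements of $Y\cup Z$ terminals. For a triple $t=(x,y,z)$, orient its edges as $x\to t$, $t\to y$ and $t\to z$. Call the last two *terminal arcs*.

#### 2.2.2 Step II

Deleting the terminal arcs leaves a forest of stars, which has a single face. Hence the dual graph has a spanning tree that crosses only terminal arcs, each at most once. Draw this tree. Attach each $x\in X$ as a leaf to the dual vertex of a face incident with $x$.

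Repeatedly delete leaves outside $X$, suppress nodes of degree 2, and split nodes of degree greater than 3. This yields a tree with leaf set $X$ whose inner nodes have degree 3. Subdivide one of its edges by a root $\rho$, orient the tree away from $\rho$, and make its inner nodes forks.

The only crossings in the drawing are between arcs of this tree and terminal arcs.

#### 2.2.3 Step III

Remove the crossings one at a time. Suppose that a tree arc $\alpha\to\beta$ crosses a terminal arc $t\to y$. Delete both arcs. Add a selector $o$, forks $\ell,r,f$, and terminals $y',y''$, with the arcs
$$\alpha\to o,\quad o\to\ell,\quad o\to r,\quad \ell\to f,\quad r\to f,\quad f\to\beta,$$
$$t\to y',\quad \ell\to y',\quad r\to y,\quad f\to y''.$$
Draw the four-cycle $o\,\ell f r$ around the former crossing, with $\ell$ on the side of $t$ and $r$ on the side of $y$. Place $y''$ inside the cycle. This creates no new crossing. The arcs $\alpha\to o$ and $f\to\beta$ inherit any remaining crossings of $\alpha\to\beta$. We say that $r\to y$ *represents* the old arc $t\to y$, and that an uncrossed terminal arc represents itself.

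The result is a planar and/or graph $H$ of polynomial size.

#### 2.2.4 Correctness

*Proof of Theorem 2.1.* Let $T$ be a solution tree of $H$. Whenever $T$ enters a crossing gadget at $o$, it passes through $\ell$ or $r$ and leaves through $f$. Hence $T$ visits every crossing gadget and every $x\in X$, and it chooses one triple for each $x$.

Let $t$ be a chosen triple. If its arc $t\to y$ was replaced in Step III, then $T$ contains $t\to y'$. It cannot also contain $\ell\to y'$, so it passes through $r$ and contains $r\to y$. Thus $T$ contains the representatives of both terminal arcs of every chosen triple. No terminal is entered twice, so the $q$ chosen triples are pairwise disjoint.

Conversely, suppose that $q$ pairwise disjoint triples are given. Let each $x\in X$ select its triple. In a crossing gadget for $t\to y$, select $r$ if $t$ is one of the given triples, and select $\ell$ otherwise. No node is entered twice, so these choices define a solution tree. ∎

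## 3 Positive Results

We use three known algorithms. The nucleolus can be computed in polynomial time for

- weighted matching games on arbitrary graphs [11];
- weighted fractional matching games on arbitrary graphs [5];
- games whose minimum excess problem can be formulated as a polynomial-size dynamic program over an acyclic hypergraph, as in the framework of Könemann and Toth [12].

Multiplying a game by a positive constant multiplies its nucleolus by the same constant.

*Proof of Theorem 1.3.* Hardness for odd $b\ge3$ follows from Theorem 1.1, and the case $b=1$ is covered by [11].

The fractional matching polytope is half-integral, and it is integral for bipartite graphs [18]. If $b$ is even, then $b$ times an optimal vertex of this polytope is a $b$-matching. So $\nu_b=b\,\nu_f$, and [5] applies. If $G$ is bipartite, then $\nu_b=b\,\nu_1$ for every $b$, and [11] applies.

Finally, suppose that $G$ has maximum degree at most 2. Every component of $G[S]$ is either bipartite or an entire odd cycle of $G$. Call the singletons, edges, and odd cycles of $G$ *blocks*. Their values can be computed in polynomial time [18]. By the bipartite case and superadditivity, $\nu_b(S)$ is the maximum total value of a partition of $S$ into blocks.

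Minimizing the excess therefore amounts to choosing disjoint blocks $Q$ that minimize $\sum_Q(x(Q)-\nu_b(Q))$. Process the components of $G$ in turn, scanning each path from one end. For a cycle, first branch on whether to take the whole cycle and on whether to take one fixed edge, and then scan the remaining path. This is a shortest path computation in an acyclic digraph of linear size, so [12] applies. ∎

## 4 Conclusion

For non-simple games with a common capacity $b$, the nucleolus is tractable exactly when $b=1$ or $b$ is even, unless P = NP. For the remaining capacities, even coarse approximation is NP-hard on unweighted planar graphs of maximum degree 3.

The reduction leaves two natural questions open for odd $b\ge3$. First, our instances have empty cores, and we do not know the complexity of the nucleolus when the core is non-empty. Second, the least core value of our instances is known, and the vector $y$ in Lemma 2.2 attains it. Thus the hardness of least core membership does not settle whether one least core allocation can be found efficiently. Such an algorithm would contrast with the case $b=1$, where a compact description of the least core leads all the way to the nucleolus [11].
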